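\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Obs}{Obs}
\DeclareMathOperator{\CC}{CC}
\DeclareMathOperator{\Pow}{Pow}
\newcommand{\ep}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\Sig}{\Sigma}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\pred}{\mathsf{PRED}}
\newcommand{\EXPTIME}{\mathsf{EXPTIME}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the high-order observer theorem\\ for labeled finite-state automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

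\begin{document}

\maketitle

{\bf Abstract}
In this paper, we give a short, self-contained proof of the main theorem of Zhang, Han, Giua, and Seatzu on high-order observers. A finite-state automaton is watched by agents $A_1,\dots,A_n$ through arbitrary labeling functions. The theorem says that the order-$n$ observer computes the nested state estimate of these agents, so that an order-$n$ estimation-based property can be checked on its nonempty reachable states. For fixed $n$ this takes $n$-fold exponential time, provided that membership in the predicate defining the property can be tested in that time.

The proof rests on one formula for the state that the observer reaches after an observation. Erasing first components in this formula gives the recursion that defines the nested estimate. No invariant of the intermediate observers is needed, and order $2$ needs no separate treatment. We also examine two special cases in which the labeling functions are projections. If the observable event sets increase along the sequence of agents, the reachable part of the observer has at most exponential size. If they decrease, it can have doubly exponential size already for two agents, contrary to a claim in the original paper.

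\tableofcontents

\section{Introduction}
\label{sec:intro}

In this paper, we revisit the following scenario. A \emph{finite-state automaton} (FSA) $G$ is known to agents $A_1,\dots,A_n$. Agent $A_k$ sees the events of $G$ through a labeling function $\ell_k$ and knows $\ell_1,\dots,\ell_{k-1}$. From its observation, $A_1$ forms the set of states in which $G$ may be. Agent $A_2$ forms the set of estimates that $A_1$ may hold, $A_3$ forms the set of estimates that $A_2$ may hold, and so on. The set formed by $A_n$ is the \emph{order-$n$ current-state estimate}.

For instance, let $A_1$ be a user and $A_2$ an intruder. The intruder is certain that the user has identified the state of $G$ exactly when the order-$2$ estimate consists of singletons. The requirement that this never happens is a form of high-order opacity \cite{Cui2022}.

Zhang, Han, Giua, and Seatzu \cite{ZHGS} construct an \emph{order-$n$ observer} by alternating the concurrent composition \cite{ZhangGiua2020} with the powerset construction \cite{RabinScott1959}. Their main theorem states that this automaton computes the order-$n$ estimate, and hence verifies order-$n$ estimation-based properties in $n$-$\EXPTIME$ (leaving aside the cost of evaluating the predicate). They argue the case $n=2$ from a list of structural properties and leave the induction for general $n$ to the reader. The case $n=2$ is used again in \cite{Zhang2026}. A doubly exponential procedure for two agents and deterministic automata is given in \cite{Cui2024}.

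Finite representations of nested knowledge have a longer history in epistemic logic. The closest precursor is the $k$-tree construction of van der Meyden \cite{Meyden1998}. Iterated powerset constructions are used for temporal epistemic logics in \cite{BDE2013,BMM2024} and for rational relations in \cite{BMP2015}. These works treat richer specifications than ours, and the appendix compares the arguments.

Our proof has two steps. The first step (Lemma~\ref{lem:reach}) computes the states reached in a concurrent composition and in an observer. It involves no agents and makes no assumption linking the two automata that are composed. The second step (Theorem~\ref{thm:main}) substitutes one of these computations into the other. The result is formula~\eqref{eq:key}, which turns into the definition of the order-$n$ estimate when first components are erased. Section~\ref{subsec:special} then treats two special cases and is not needed for the main theorem.

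The theorem and the observer are due to \cite{ZHGS}, and both parts of Lemma~\ref{lem:reach} are classical, although we prove them. Formula~\eqref{eq:key} is an automaton version of the familiar fact that $K\mapsto \ell(L\cap\lambda^{-1}(K))$ preserves regularity when $L$ is regular and $\ell,\lambda$ are morphisms \cite{Berstel1979}. Our contribution is a complete argument whose induction carries a single equation. It is shorter than any complete proof we know. It economizes on a known method rather than introducing a new one, and a reader who supplies the induction omitted in \cite{ZHGS} may well find the same formula.

\section{Preliminaries}
\label{sec:prelim}

{\bf Notation.}
We write $\ep$ for the empty word, $\llb i,j\rrb$ for $\{i,\dots,j\}$, and $\subset$ for inclusion, not necessarily strict. Put $\Pow_0(Q)=Q$ and $\Pow_k(Q)=2^{\Pow_{k-1}(Q)}$. Likewise put $\exp_0(x)=x$ and $\exp_k(x)=2^{\exp_{k-1}(x)}$. The class $n$-$\EXPTIME$ allows time $\exp_n(p)$, where $p$ is a polynomial in the input size.

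\begin{definition}
An \emph{FSA} $G=(Q,E,\dt,Q_0)$ consists of a finite nonempty state set $Q$, a finite event set $E$, a transition relation $\dt\subset Q\times E\times Q$, and a set $Q_0\subset Q$ of initial states.
\end{definition}

For $X\subset Q$ and $K\subset E^*$, let $\dt(X,K)$ be the set of last states of the runs that start in $X$ and read a word of $K$. Put $G[K]=\dt(Q_0,K)$ and $G[s]=G[\{s\}]$. The language generated by $G$ is $L(G)=\{s\in E^*\mid G[s]\ne\emptyset\}$.

An FSA $D$ is \emph{complete deterministic} if it has one initial state and exactly one transition for each state and letter. We then write $d\cdot\beta$ for the state reached from $d$ by the word $\beta$, and $D(\beta)$ for the state reached from the initial state.

A \emph{labeling function} is a map $\ell:E\to\Sig\cup\{\ep\}$, extended letter by letter to $E^*\to\Sig^*$, where $\Sig=\ell(E)\setminus\{\ep\}$. Events with label $\ep$ are \emph{unobservable}. We call $\ell$ a \emph{projection} if it fixes each observable event.

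\begin{definition}[\cite{ZhangGiua2020}, special case]\label{def:cc}
Let $G=(Q,E,\dt,Q_0)$ be an FSA and $\lambda:E\to\Sig\cup\{\ep\}$ a labeling function. Let $D$ be a complete deterministic FSA over $\Sig$ with state set $Q_D$. The \emph{concurrent composition} $\CC_\lambda(G,D)$ is the FSA over $E$ with state set $Q\times Q_D$, initial states $Q_0\times\{D(\ep)\}$, and transitions
\[
(q,d)\xrightarrow{e}(q',d\cdot\lambda(e))\qquad\text{for }(q,e,q')\in\dt,\ d\in Q_D .
\]
\end{definition}

In \cite{ZHGS} the events of this composition are first written as pairs $(e,\lambda(e))$ and then renamed $e$. Definition~\ref{def:cc} includes the renaming.

\begin{definition}[\cite{RabinScott1959}]\label{def:obs}
Let $H=(Q_H,E,\dt_H,Q_{0H})$ be an FSA and $\ell:E\to\Sig\cup\{\ep\}$ a labeling function. Let $U$ be the set of unobservable events and $T_a$ the set of events with label $a\in\Sig$. The \emph{observer} $\Obs_\ell(H)$ is the complete deterministic FSA over $\Sig$ with state set $2^{Q_H}$, initial state $H[U^*]$, and transitions $X\cdot a=\dt_H(X,T_aU^*)$.
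\end{definition}

The next lemma is all that we need to know about the two constructions.

\begin{lemma}\label{lem:reach}
In the settings of Definitions~\ref{def:cc} and~\ref{def:obs}, for all $s\in E^*$ and $\alpha\in\Sig^*$,
\begin{align}
\CC_\lambda(G,D)[s]&=G[s]\times\{D(\lambda(s))\},\label{eq:cc}\\
\Obs_\ell(H)(\alpha)&=H[\ell^{-1}(\alpha)].\label{eq:obs}
\end{align}
\end{lemma}

\begin{proof}
A run of the composition is a run of $G$ along which the second component reads the $\lambda$-labels. Since $D$ is complete deterministic, that component is never blocked and has no choice. This gives \eqref{eq:cc}.

In the observer, a letter $a$ sends $H[K]$ to $H[KT_aU^*]$. Hence $\alpha=a_1\dots a_r$ leads to $H[U^*T_{a_1}U^*\cdots T_{a_r}U^*]$, and the language in brackets is $\ell^{-1}(\alpha)$. This gives \eqref{eq:obs}.
\end{proof}

\section{Order-\texorpdfstring{$n$}{n} estimation-based problems}
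\label{sec:orderN}

\subsection{The general framework}

Fix an FSA $G=(Q,E,\dt,Q_0)$ and agents $A_1,\dots,A_n$, $n\ge1$. Agent $A_k$ has labeling function $\ell_k:E\to\Sig_k\cup\{\ep\}$ and observable event set $E_k$.

\begin{definition}[\cite{ZHGS}]\label{def:estimate}
The \emph{order-$k$ current-state estimate} $\Mt^k(\alpha)\in\Pow_k(Q)$ after $\alpha\in\Sig_k^*$ is given by $\Mt^1(\alpha)=G[\ell_1^{-1}(\alpha)]$ and\footnote{The displayed formula for general $n$ in \cite{ZHGS} has a shifted index: $\ell_1^{-1}(\ell_2(s_3))$ stands for $\ell_2^{-1}(\ell_2(s_3))$, and similarly at the other inner levels. We use the reading that agrees with the order-$2$ definition and the order-$3$ example given there.}
\begin{equation}\label{eq:estimate}
\Mt^k(\alpha)=\{\Mt^{k-1}(\ell_{k-1}(s))\mid s\in\ell_k^{-1}(\alpha)\cap L(G)\},\qquad k\ge2 .
\end{equation}
Given $\pred^n\subset\Pow_n(Q)$, we say that $G$ satisfies the \emph{order-$n$ estimation-based property} $\pred^n$ if $\Mt^n(\alpha)\in\pred^n$ for all $\alpha\in\ell_n(L(G))$.
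\end{definition}

\begin{definition}[\cite{ZHGS}]\label{def:observer}
The \emph{order-$k$ observer} $O_k$ is given by $O_1=\Obs_{\ell_1}(G)$ and
\[
O_k=\Obs_{\ell_k}\bigl(\CC_{\ell_{k-1}}(G,O_{k-1})\bigr),\qquad k\ge2 .
\]
The \emph{erasure} of a state $X$ of $O_k$ is $\overline X=X$ if $k=1$, and $\overline X=\{\overline Y\mid (q,Y)\in X\}$ if $k\ge2$.
\end{definition}

In the notation of \cite{ZHGS}, $\Mt^k(\alpha)$ is $\Mt_{A_1\leftarrow\cdots\leftarrow A_k}(G,\alpha)$ and $O_k$ is $\Obs_{A_1\leftarrow\cdots\leftarrow A_k}(G)$. The following statement collects Theorems~5.1 and~5.2 of that paper and the accompanying complexity bound.

\begin{theorem}\label{thm:main}
Let $G$ be any FSA, with $m=|Q|$ states, and let $\ell_1,\dots,\ell_n$ be any labeling functions.
\begin{enumerate}[(i)]
\item $L(\CC_{\ell_n}(G,O_n))=L(G)$.
\item $\overline{O_n(\alpha)}=\Mt^n(\alpha)$ for every $\alpha\in\Sig_n^*$.
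\item $G$ satisfies $\pred^n$ if and only if $\overline X\in\pred^n$ for every nonempty reachable state $X$ of $O_n$.
\item $O_n$ and the erasures of its states can be computed in time polynomial in $|E|+\exp_n(2m)$. For fixed $n$, the property $\pred^n$ can therefore be verified in $n$-$\EXPTIME$, provided that membership in $\pred^n$ can be tested in $n$-fold exponential time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The right side of \eqref{eq:cc} is empty exactly when $G[s]$ is.

(ii) For $k=1$, \eqref{eq:obs} gives $\overline{O_1(\alpha)}=\Mt^1(\alpha)$. For $k\ge2$, \eqref{eq:obs} and \eqref{eq:cc} give
\begin{equation}\label{eq:key}
O_k(\alpha)=\bigcup_{s\in\ell_k^{-1}(\alpha)}G[s]\times\{O_{k-1}(\ell_{k-1}(s))\}.
\end{equation}
The term indexed by $s$ is nonempty exactly when $s\in L(G)$, so erasing yields
\[
\overline{O_k(\alpha)}=\bigl\{\overline{O_{k-1}(\ell_{k-1}(s))}\bigm| s\in\ell_k^{-1}(\alpha)\cap L(G)\bigr\}.
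\]
This is recursion \eqref{eq:estimate} with the same first term, and (ii) follows.

(iii) A state is empty exactly when its erasure is, and $\Mt^n(\alpha)$ is empty exactly when $\alpha\notin\ell_n(L(G))$. By (ii), the erasures of the nonempty reachable states are thus the sets $\Mt^n(\alpha)$ with $\alpha\in\ell_n(L(G))$.

(iv) The observer $O_k$ has $N_k=2^{mN_{k-1}}$ states, where $N_0=1$. Since $2m\le2^m$, we have $2mN_k\le2^{2mN_{k-1}}$, and hence $N_k\le 2mN_k\le\exp_k(2m)$. Each of the at most $|E|N_k$ transitions of $O_k$ takes one graph search in an FSA with $mN_{k-1}\le N_k$ states. Each erasure takes at most $mN_{k-1}$ lookups among the erasures of the previous level. This gives the time bound, and (iii) adds at most $N_n$ membership tests.
\end{proof}

\begin{remark}
The word ``nonempty'' in (iii) is implicit in \cite{ZHGS}, whose figures omit the state $\emptyset$. It is needed because observations that $G$ cannot produce lead to that state. Deleting $\emptyset$ from every observer changes nothing else that is reachable. Indeed, $\emptyset$ is absorbing, and after $s\in L(G)$ the second component in $\CC_{\ell_k}(G,O_k)$ is $O_k(\ell_k(s))\neq\emptyset$. Some proviso on $\pred^n$ is also needed in (iv), because \cite{ZHGS} does not fix how the predicate is presented. An explicit list of its elements satisfies ours.
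\end{remark}

\begin{remark}\label{rem:models}
The proof of (ii) never uses that $O_{k-1}$ was built from the same automaton as $O_k$. Suppose that each $A_k$ has its own model $G_k$ over $E$, and put $G_k$ in place of $G$ at level $k$ of Definitions~\ref{def:estimate} and~\ref{def:observer}. Then (ii) holds with the same proof.
\end{remark}

\begin{example}\label{exam:small}
Take the FSA from the appendix of \cite{ZHGS}, with initial state $0$ and transitions
\[
0\xrightarrow{a}1\xrightarrow{b}3,\qquad 0\xrightarrow{c}2\xrightarrow{b}4,\qquad 2\xrightarrow{b}5 .
\]
Let $\ell_1$ and $\ell_2$ be the projections with $E_1=\{b,c\}$ and $E_2=\{a,b\}$. The words of $L(G)$ that $A_2$ observes as $\ep$ are $\ep$ and $c$, and the only one that it observes as $ab$ is $ab$. So \eqref{eq:key} gives
\[
O_2(\ep)=\{(0,\{0,1\}),(2,\{2\})\},\qquad O_2(ab)=\{(3,\{3\})\}.
\]
The erasures are $\{\{0,1\},\{2\}\}$ and $\{\{3\}\}$. After $ab$, agent $A_2$ is certain that $A_1$ has identified the state.
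\end{example}

\subsection{Special cases}
\label{subsec:special}

Theorem~5.3 of \cite{ZHGS} asserts that $O_n$ can be computed in exponential time if all labeling functions are projections and any two consecutive sets $E_k$ are comparable. We confirm this for increasing sets and disprove it for decreasing ones. We do not treat the detector-based variant of the observer \cite[Theorem~5.4]{ZHGS}.

\subsubsection{Special case 1 --- increasing observable event sets}

\begin{proposition}
If all $\ell_k$ are projections and $E_1\subset\dots\subset E_n$, then $O_n$ has at most $2^{n|Q|}$ reachable states. Its reachable part can be computed in time polynomial in $|E|+2^{n|Q|}$.
\end{proposition}

\begin{proof}
For $k\ge2$, every $s\in\ell_k^{-1}(\alpha)$ has $\ell_{k-1}(s)=\ell_{k-1}(\alpha)$. So \eqref{eq:key} becomes
\[
O_k(\alpha)=G[\ell_k^{-1}(\alpha)]\times\{O_{k-1}(\ell_{k-1}(\alpha))\}.
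\]
Each level thus multiplies the number of reachable states by at most $2^{|Q|}$. For the time bound, build only the reachable part at each level.
\end{proof}

\subsubsection{Special case 2 --- decreasing observable event sets}

\begin{proposition}\label{prop:lower}
For every $r\ge1$ there is an FSA with $2r$ states and $r+1$ events, together with projections satisfying $E_2\subset E_1$, for which $O_2$ has at least $2^{2^{r-1}}$ reachable states.
\end{proposition}

\begin{proof}
Let $Q=\llb1,r\rrb\times\{0,1\}$, $Q_0=\llb1,r\rrb\times\{0\}$, and $E=\{a_1,\dots,a_r,u\}$. Event $a_j$ swaps $(j,0)$ and $(j,1)$ and fixes all other states. Event $u$ sends every $(i,b)$ to $(i,0)$. Let $E_1=E$ and $E_2=E\setminus\{u\}$. Note that $L(G)=E^*$.

Identify $x\in\{0,1\}^r$ with $\{(i,x_i)\mid i\in\llb1,r\rrb\}\subset Q$. For $w\in E_2^*$, let $p(w)\in\{0,1\}^r$ count the occurrences of each $a_j$ modulo $2$. Then $\Mt^1(s)=p(w)$, where $w$ is the longest suffix of $s$ without $u$. Since $A_2$ does not see $u$,
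\[
\Mt^2(\alpha)=\{p(w)\mid w\text{ is a suffix of }\alpha\}.
\]
Reading $\alpha$ from right to left, this is the set of vertices of a walk in the $r$-cube starting at $0$, and every such walk arises. A walk can visit the whole facet $x_r=0$ and, by stepping across and back, exactly any prescribed subset of the facet $x_r=1$. So $\Mt^2$ takes at least $2^{2^{r-1}}$ values. By Theorem~\ref{thm:main}(ii), $O_2$ has at least as many reachable states.
\end{proof}

Proposition~\ref{prop:lower} refutes Fact~3 of \cite{ZHGS} and the bound on computing the observer in Theorem~5.3 there. It also shows that two exponentials are necessary for the size of $O_2$. It does not exclude verifying particular predicates faster by other means.

\section{Conclusion}

The correctness of the order-$n$ observer, for every FSA and all labeling functions, follows from formula~\eqref{eq:key}. Its first factor enforces $s\in L(G)$, its second factor carries the estimate of the preceding agent, and erasing the first factor leaves the definition of the nested estimate. For projections, increasing observable event sets keep the reachable part of the observer at exponential size, whereas decreasing ones need not.

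\section*{Appendix: A comparison between the present proof and earlier arguments}

\emph{The argument in \cite{ZHGS}.}
Order $1$ rests there on a cited fact about observers. Order $2$ is Theorem~4.1, which has four parts:
\begin{enumerate}[(a)]
\item a description of the initial state of $O_2$;
\item preservation of the language by the composition;
\item the invariant that $q\in Y$ for each pair $(q,Y)$ in a reachable state;
\item correctness of the estimate, argued starting from (a).
\end{enumerate}
The general case is then asserted to follow by induction.

Our proof of correctness uses none of (a)--(c) as a hypothesis. Statement (b) is a by-product of \eqref{eq:cc}. Statement (c) can be read off \eqref{eq:key}, since $G[s]\subset\Mt^1(\ell_1(s))$, but it is not needed: it can fail in the setting of Remark~\ref{rem:models}, where our proof still applies. Statement (a), repeated in \cite[Theorem~3.3]{Zhang2026}, is incorrect in general. It says that the initial state of $O_2$ is $\{(q,X_0)\mid q\in X_0\}$ with $X_0=O_1(\ep)$. In Example~\ref{exam:small} this would be $\{(0,\{0,1\}),(1,\{0,1\})\}$, which differs from $O_2(\ep)$. The correct initial state is \eqref{eq:key} with $\alpha=\ep$.

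\emph{Arguments from epistemic logic.}
The method of $k$-trees \cite{Meyden1998} defines an update operation by recursion on the depth and shows that it tracks the nested knowledge along a run. The method of \cite{BDE2013} refines the system by a powerset construction and shows that the semantics commutes with the refinement. To obtain Theorem~\ref{thm:main} along either route, one must also translate labeled automata with unobservable events into the model used there, and match the resulting objects with the states of $O_n$. Formula~\eqref{eq:key} evaluates $O_n$ on a whole observation, so no translation or matching is required, and no update rule for nested objects has to be verified. Those methods also handle temporal operators, which we do not consider.

\end{document}
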